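# A Tight Randomness–Accuracy Tradeoff for Context-aware Histogram Publication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much randomness is needed to publish a $k$-bin histogram of $n$ independent records. The pointwise maximal leakage (PML) of each record must be at most $\varepsilon$ under every prior that gives each bin probability at least $\alpha$. The known guarantee for this setting uses Laplace noise. We show that a deterministic function of the histogram can meet the same guarantee, and we determine its best possible accuracy. Suppose that $k\alpha\le 1/4$, that $\varepsilon$ is below a universal constant, and that $n$ exceeds a universal multiple of $(\alpha\varepsilon)^{-3}$. Then the optimal expected total variation error, under the worst such prior, is $\Theta\big((n\alpha\varepsilon)^{-(1-1/k)}\big)$, with constants independent of all parameters. When $\alpha$ is of order $1/k$ and $k\ge\log(n\alpha\varepsilon)$, this matches the Laplace mechanism up to a constant factor. A seed of $r\le\log_2(n\alpha\varepsilon)$ random bits divides the optimal error by $\Theta(2^{r/k})$. The lower bounds cover all mechanisms that access the data only through its histogram.

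**Index Terms.** Pointwise maximal leakage, histogram query, deterministic mechanisms, randomness complexity, lower bounds.

## I. Introduction

Formal privacy guarantees are usually obtained by adding noise. Under differential privacy (DP) [1], randomization is unavoidable, since a deterministic DP mechanism is constant. Generating the required secret randomness is a concern in large deployments [2].

*Pointwise maximal leakage* (PML) [3], [4] takes the distribution of the data into account, so uncertainty about the data can contribute to privacy. Saeidian, Yavuzyılmaz, Grosse, Schuppe, and Oechtering [5] applied PML to histograms of independent records, each of which falls into every one of $k$ bins with probability at least $\alpha$. They found the exact worst-case leakage of the Laplace mechanism, which is smaller than its DP parameter by a factor of roughly $1-\alpha$. As they point out, this gain matters only for small $k$.

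Their bound cannot be improved for the Laplace mechanism. This letter asks how far the noise can be reduced under the same assumption if the mechanism is changed. In particular, can it be removed altogether, and at what cost in accuracy?

**Contributions.** We consider mechanisms that compute their output from the histogram and a secret seed with $R$ equally likely values. The case $R=1$ is deterministic. Under the assumptions in the abstract, and for $R\le n\alpha\varepsilon$, we prove that the optimal expected total variation error is

$$
\Theta\Big(R^{-1/k}\,(n\alpha\varepsilon)^{-(1-1/k)}\Big),
$$

with universal constants (Theorem 7). For fixed $k$, the same rate holds as soon as $n\alpha\varepsilon^2$ exceeds a multiple of $\log n$. The privacy guarantee is that of [5]: it covers every outcome and has no failure probability.

Our mechanisms round the histogram, except on a sparse periodic set of inputs, where they report a decoy (Theorem 5). Our converse shows that grossly wrong outputs are unavoidable and bounds their probability from below (Theorem 6).

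Informally, accuracy $\tau$ requires about $\tau^{-(k-1)}$ different outputs. Privacy forces every one of them to be produced inside a single box of about $(n\alpha\varepsilon)^{k-1}$ histograms, where many of them are grossly wrong. Balancing the resulting error probability against $\tau$ gives the exponent $1-1/k$.

**Other related works.** Zhao, Saeidian, and Oechtering [6] extended [5] to Laplace noise for linear queries. PML is known to permit deterministic answers to very coarse questions [4, Example 3.11], and Song and Oechtering [7] exploit zeros in the mechanism when the prior is known.

The idea of replacing noise by the entropy of the data comes from noiseless and distributional privacy [8], [9]. For exact histograms, such guarantees need an additive slack, because a histogram concentrated in one bin reveals every record. Canonne, Su, and Vadhan [10] initiated the study of the randomness complexity of DP and used rounding to save random bits; see also [11], [12]. To our knowledge, neither a deterministic histogram mechanism with vanishing error nor a lower bound of the above kind was known under the guarantee of [5].

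We borrow three tools. The decomposition of each record into a uniform part and a remainder is the privacy blanket of Balle et al. [13]. Our decoys replace the folklore step of mixing in a uniformly random output [14, Lemma 3.2]. The converse ends with a packing argument in the spirit of [15].

## II. Preliminaries

### A. Notation

Let $n,k\ge2$, $d=k-1$, and $[k]=\{1,\dots,k\}$. Only the bin of each record matters here, so a database is $X=(D_1,\dots,D_n)\in[k]^n$. Its histogram $H$ lies in $\mathcal H=\{h\in\mathbb Z_{\ge0}^k:\|h\|_1=n\}$. We write $\bar h$ for the first $d$ coordinates of $h$ and $\mathbf e_j$ for the $j$-th unit vector. The error of an output $y\in\mathbb R^k$ is

$$
\mathrm{TV}(y,h)=\frac{\|y-h\|_1}{2n}.
$$

Logarithms are natural unless a base is shown. For a binomial variable $Z$ and $x\in[0,1]$, we use the Chernoff bounds

$$
\mathbb P(Z\ge(1+x)\mathbb EZ)\le e^{-x^2\mathbb EZ/3},\qquad \mathbb P(Z\le(1-x)\mathbb EZ)\le e^{-x^2\mathbb EZ/2}.
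$$

### B. Pointwise Maximal Leakage

The PML from a record $D_i$ to an outcome $y$ of a discrete mechanism is [3]

$$
\ell(D_i\to y)=\log\max_{j\in[k]}\frac{\mathbb P(Y=y\mid D_i=j)}{\mathbb P(Y=y)}.
$$

For $0<\alpha\le1/k$, let $\mathcal Q_\alpha$ be the set of product distributions with $\mathbb P(D_i=j)\ge\alpha$ for all $i$ and $j$. The marginals need not be identical.

**Definition 1.** A mechanism is *$\varepsilon$-private* if $\ell(D_i\to y)\le\varepsilon$ for every record $i$, every possible outcome $y$, and every $P_X\in\mathcal Q_\alpha$.

Throughout, $0<\varepsilon\le1$, and we abbreviate

$$
\mu=n\alpha,\qquad \lambda=n\alpha\varepsilon .
$$

### C. Histogram Mechanisms

By [5, Thm. 4], adding independent Laplace noise of scale $b$ to each count is $\varepsilon$-private (with densities in place of probabilities) for

$$
\varepsilon=\frac2b-\log\big(1-\alpha+\alpha e^{2/b}\big).\tag{1}
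$$

We compare this mechanism with the following class.

**Definition 2.** An *$R$-seed mechanism* outputs $Y=\phi(H,U)$, where $\phi:\mathcal H\times[R]\to\mathbb R^k$ is public, and $U$ is secret, uniform on $[R]$, and independent of $X$. The *preimage* of an outcome $y$ is

$$
\mathcal S_y=\{h:\phi(h,u)=y\text{ for some }u\}.
$$

The optimal error is

$$
\mathcal E_R=\inf_\phi\ \sup_{P_X\in\mathcal Q_\alpha}\mathbb E\,\mathrm{TV}(Y,H),
$$

where the infimum is over all $\varepsilon$-private $R$-seed mechanisms.

## III. Histogram Publication with Limited Randomness

### A. Achievability

In this subsection we assume

$$
n\alpha\varepsilon^2\ge10^4\,(k\log n+\log R).\tag{2}
$$

This forces $n>10^4$, and hence $n\ge\mu\ge\lambda\ge9\cdot10^4k$ and $n\varepsilon\ge20$.

Following [13], we generate $X\sim P_X\in\mathcal Q_\alpha$ as follows. Each record is independently declared *uniform* with probability $k\alpha$, in which case it is drawn uniformly from $[k]$. Otherwise it is drawn from a residual distribution.

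The first lemma shows that a mechanism is private if its preimages are close to periodic. Fix an integer $L$. Two residues in $\mathbb Z_L^d$ are neighbors if they differ by $\pm1$ in a single coordinate, and distance refers to the resulting graph. Given $y$, call a residue $z$ *active* if some histogram with $\bar h\equiv z\pmod L$ lies in $\mathcal S_y$, and *full* if all such histograms do.

**Lemma 3.** Assume (2), and let $L\in[\lambda/80,\lambda/40]$ be an integer. Suppose that, for every outcome $y$ of an $R$-seed mechanism, each active residue is within distance $L/22$ of a full one. Then

$$
\mathbb P(Y=y\mid D_i=j)\le e^\varepsilon\,\mathbb P(Y=y\mid D_i=l)\tag{3}
$$

for all $i,j,l,y$ and all $P_X\in\mathcal Q_\alpha$. In particular, the mechanism is $\varepsilon$-private.

*Proof:* Put $\eta=\varepsilon/20$. We have $k^3L^d/\eta\le n^{k+3}\le n^{3k}$, and $\eta L/2\ge n\alpha\varepsilon^2/3200\ge3(k\log n+\log R)$. Therefore

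$$
k^3RL^de^{-\eta L/2}\le\eta.\tag{4}
$$

Fix $P_X$, $i$, and $y$. Among the records other than $D_i$, condition on which are uniform and on the values of the rest. Let $t-1$ be the number of uniform ones, let $g$ be the count vector of the rest, and put $\nu=t/k$. Since $t$ stochastically dominates $\mathrm{Bin}(n,k\alpha)$, the event $\Omega=\{\nu\ge\mu/2\}$ satisfies

$$
\mathbb P(\Omega^c)\le e^{-k\mu/8}\le1/2.\tag{5}
$$

In Steps 1–3 we assume that $\Omega$ holds, so that $L\le\eta\nu$.

Let $V$ and $V^-$ be the count vectors of $t$ and $t-1$ uniform records, respectively. Comparing multinomial coefficients gives, for every function $f$,

$$
\mathbb E f(V^-+\mathbf e_j)=\mathbb E\big[f(V)\,V_j/\nu\big].\tag{6}
$$

Let $C_z$ be the event $\{\bar g+\bar V\equiv z \pmod L\}$, and let $\pi(z)=\mathbb P(C_z)$. This probability is positive because $t\ge kL$.

*Step 1: Given any residue, $V$ is nearly balanced.* Call $v$ *unbalanced* if $\max_j|v_j/\nu-1|>4\eta$. For such a vector, let $v_j$ and $v_l$ be a largest and a smallest coordinate. Then $v_j-v_l>4\eta\nu$ and $v_l\le\nu$. The vector $v'=v-L\mathbf e_j+L\mathbf e_l$ is nonnegative and has the same residue as $v$. Moreover,

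$$
\frac{\mathbb P(V=v')}{\mathbb P(V=v)}\ge\Big(\frac{v_j-L}{v_l+L}\Big)^L\ge\Big(1+\frac{2\eta}{1+\eta}\Big)^L\ge e^{\eta L}.
$$

The map $v\mapsto v'$ is at most $k^2$-to-one, so

$$
\mathbb P(V\text{ unbalanced}\mid C_z)\le k^2e^{-\eta L}.\tag{7}
$$

We always have $|V_j/\nu-1|\le k$. Hence (4) and (7) give $\big|\mathbb E[V_j/\nu\mid C_z]-1\big|\le5\eta$ for all $j$ and $z$.

*Step 2: Neighboring residues have similar probabilities.* Let $j\le d$ and $z'=z+\mathbf e_j$. The vector $g+V^-+\mathbf e_j$ has residue $z'$ exactly when $g+V^-+\mathbf e_k$ has residue $z$. By (6),

$$
\pi(z')\,\mathbb E[V_j/\nu\mid C_{z'}]=\pi(z)\,\mathbb E[V_k/\nu\mid C_z].
$$

Step 1 and $\eta\le1/20$ now yield

$$
\big|\log\pi(z')-\log\pi(z)\big|\le\log\frac{1+5\eta}{1-5\eta}\le11\eta.\tag{8}
$$

*Step 3: The conditional likelihoods are close.* Let $w(v)=\mathbb P(\phi(g+v,U)=y)$ and $\omega=\mathbb Ew(V)$. Every full residue satisfies $\pi(z)\le R\omega$. By (8) and the hypothesis, every active residue satisfies $\pi(z)\le e^{\eta L/2}R\omega$. Summing (7) over the at most $L^d$ active residues and using (4), we get

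$$
\mathbb E\big[w(V)\mathbf 1\{V\text{ unbalanced}\}\big]\le k^2RL^de^{-\eta L/2}\,\omega\le\eta\omega/k .
$$

It follows from (6) that

$$
(1-5\eta)\,\omega\le\mathbb E\,w(V^-+\mathbf e_j)\le(1+5\eta)\,\omega,\qquad j\in[k].\tag{9}
$$

The middle term is the probability of $Y=y$ given $D_i=j$ and our conditioning.

We also need a lower bound on $\omega$. A full residue exists because $\mathcal S_y\ne\emptyset$. Some residue has probability at least $L^{-d}$, and any two residues are within distance $dL$. Thus (8) and (4) give

$$
\omega\ge R^{-1}L^{-d}e^{-11\eta dL}\ge\frac{k^3}{\eta}\,e^{-11\eta kL}\ge\frac8\eta\,e^{-k\mu/8},\tag{10}
$$

where the last step uses $L\le\eta\mu/2$.

*Step 4: Removing the conditioning.* Let $\omega_0=\mathbb E[\omega\mathbf 1_\Omega]$. By (5) and (10), $\mathbb P(\Omega^c)\le\eta\omega_0$. Averaging (9) therefore gives

$$
(1-5\eta)\,\omega_0\le\mathbb P(Y=y\mid D_i=j)\le(1+6\eta)\,\omega_0 .
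$$

Since $(1+6\eta)/(1-5\eta)\le e^{20\eta}=e^\varepsilon$, this proves (3). Averaging (3) over $l$ with respect to the law of $D_i$ gives the PML bound. ∎

The second lemma supplies many periodic conditions, called *triggers*, whose total probability is small under every prior.

**Lemma 4.** Assume (2). Let $W\ge1$ be real, let $K\ge1$ be an integer, and suppose that

$$
\delta=\frac1R\Big(\frac{4K}W+\frac3{\sqrt\mu}\Big)^d<1.
$$

Then there are an integer $T\in[W/2,W]$ and a set $\mathcal T\subseteq\{0,\dots,T-1\}^d\times[R]$ with $|\mathcal T|\ge K^d$ such that

$$
\mathbb P\big((\bar H\bmod T,\,U)\in\mathcal T\big)\le\delta\qquad\text{for all }P_X\in\mathcal Q_\alpha .
$$

*Proof:* If $W<K$, let $T=\lfloor W\rfloor$ and $R_0=\lceil(K/T)^d\rceil$. Then $R_0\le(4K/W)^d\le\delta R$, so $\mathcal T=\{0,\dots,T-1\}^d\times[R_0]$ works.

If $W\ge K$, let $s=\lfloor W/K\rfloor$, $T=sK$, and $\mathcal T=\{0,s,\dots,(K-1)s\}^d\times\{1\}$. Since $2/s\le4K/W$, it suffices to show that

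$$
\mathbb P(\bar H\equiv0 \bmod s)\le\big(2/s+3/\sqrt\mu\big)^d.\tag{11}
$$

Let $m=\lfloor\mu/2\rfloor$. Except with probability $e^{-k\mu/8}\le\mu^{-d/2}$, at least $km$ records are uniform. In that case, condition on everything but the values of the first $km$ of them. Their count vector $V$ is distributed as $k$ independent $\mathrm{Poisson}(m)$ variables conditioned to sum to $km$.

By Stirling's bounds, this conditioning event has probability at least $1/(e\sqrt{km})$, and the largest $\mathrm{Poisson}(m)$ probability is $f^*\le(2\pi m)^{-1/2}\le\mu^{-1/2}$. The Poisson law is unimodal, so the probabilities of any two residues modulo $s$ differ by at most $f^*$. Each is therefore at most $1/s+f^*$. The first $d$ counts determine the last, so for every $z$,

$$
\mathbb P(\bar V\equiv z\bmod s)\le(1/s+f^*)^d\,f^*e\sqrt{km}\le\big(2/s+2/\sqrt\mu\big)^d,
$$

where we used $e\sqrt{k/(2\pi)}\le2^d$. Adding $\mu^{-d/2}$ proves (11). ∎

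**Theorem 5.** Assume (2), and let $0<\tau\le1$. There is an $\varepsilon$-private $R$-seed mechanism with outputs in $\mathcal H$ such that, for all $P_X\in\mathcal Q_\alpha$,

$$
\mathbb P\big(\mathrm{TV}(Y,H)>\tau\big)\le\frac1R\Big(\frac A{\lambda\tau}+\frac3{\sqrt\mu}\Big)^{k-1}.\tag{12}
$$

One can take $A=25000k$ for every $\tau$, and $A=2000$ if $\tau\le\alpha\varepsilon/2000$.

*Proof:* If the right side of (12) is at least one, use a constant mechanism. Otherwise Lemma 4 applies in both constructions below. We specify only $\bar Y$, and set $Y_k=n-\|\bar Y\|_1$. For a positive integer $\Delta$, the set $\mathcal A_\Delta=\{a\in\mathbb Z_{\ge0}^d:\Delta\|a\|_1\le n\}$ satisfies

$$
|\mathcal A_\Delta|=\binom{\lfloor n/\Delta\rfloor+d}{d}\le\Big(e+\frac{en}{d\Delta}\Big)^d.\tag{13}
$$

*First construction (every $\tau$).* Apply Lemma 4 with $W=\lambda/(880d)$ and $K=\lceil6/\tau\rceil$, so that $4K/W\le25000k/(\lambda\tau)$. Let $\Delta=\lceil n\tau/d\rceil$. By (13), $|\mathcal A_\Delta|\le K^d$, so we can fix an injection $\iota:\mathcal A_\Delta\to\mathcal T$. Define

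$$
\bar Y=\begin{cases}\Delta a,&\text{if }(\bar H\bmod T,\,U)=\iota(a)\text{ for some }a,\\ \Delta\lfloor\bar H/\Delta\rfloor,&\text{otherwise.}\end{cases}
$$

In the second case the error is at most $d(\Delta-1)/n\le\tau$. Hence Lemma 4 gives (12).

For privacy, take $L=22dT\in[\lambda/80,\lambda/40]$. Every outcome has the form $\bar y=\Delta a$ with $a\in\mathcal A_\Delta$. Write $\iota(a)=(z,u)$. Every residue modulo $L$ that reduces to $z$ modulo $T$ is full. Every residue is within distance $dT=L/22$ of one of these, so Lemma 3 applies.

*Second construction ($\tau\le\alpha\varepsilon/2000$).* Apply Lemma 4 with $W=1+n\tau/k$ and $K=\lceil440/(k\alpha\varepsilon)\rceil$, so that $4K/W\le2000/(\lambda\tau)$. Since $T\le W\le\lambda/40$, the integer $L=T\lfloor\lambda/(40T)\rfloor$ lies in $[\lambda/80,\lambda/40]$. We have $n/(dL)\le160/(k\alpha\varepsilon)$, so (13) gives $|\mathcal A_L|\le K^d$. Fix an injection $\iota:\mathcal A_L\to\mathcal T$.

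Expand the counts in three digits,

$$
\bar H=La_2+Ta_1+a_0,
$$

where the coordinates of $a_0$ lie in $\{0,\dots,T-1\}$ and those of $a_1$ lie in $\{0,\dots,L/T-1\}$. Define

$$
\bar Y=\begin{cases}La+Ta_1,&\text{if }(a_0,U)=\iota(a)\text{ for some }a\text{ with }\|La+Ta_1\|_1\le n,\\ La_2+Ta_1,&\text{otherwise.}\end{cases}
$$

Thus the lowest digit is erased, and on a trigger it selects a replacement for the highest digit. In the second case the error is at most $d(T-1)/n\le\tau$, so (12) holds again.

Every outcome can be written uniquely as $\bar y=La+Ta_1$, with $a\in\mathcal A_L$ and $\|\bar y\|_1\le n$. Write $\iota(a)=(z,u)$. With seed $u$, every histogram of residue $Ta_1+z$ is mapped to $y$, so this residue is full. Every histogram in $\mathcal S_y$ has middle digit $a_1$. Its residue is therefore within distance

$$
d(T-1)\le n\tau\le\lambda/2000\le L/22
$$

of $Ta_1+z$, and Lemma 3 applies. ∎

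### B. Converse

We now show that a private mechanism that is usually accurate must sometimes be grossly wrong.

**Theorem 6.** Suppose that $k\alpha e^{9\varepsilon}\le1/2$, $n\alpha\varepsilon^2\ge3\log(4k)$, and $0\le\tau\le1/20$. Let an $\varepsilon$-private $R$-seed mechanism satisfy $\mathbb P(\mathrm{TV}(Y,H)>\tau)\le1/2$ for all $P_X\in\mathcal Q_\alpha$. Then, for some i.i.d. $P_X\in\mathcal Q_\alpha$,

$$
\mathbb P\Big(\mathrm{TV}(Y,H)>\frac1{20}\Big)\ge\frac1R\Big(\frac{c_0}{\lambda(\tau+k/n)}\Big)^{k-1},\qquad c_0=\frac{e^{-9}}{256}.\tag{14}
$$

*Proof:* Write $\mathbb P_p$ and $\mathbb E_p$ when the records are i.i.d. with law $p$. The assumptions imply $n\ge k$. They also imply $n\ge900$, since $\varepsilon^2e^{-9\varepsilon}\le2/81$.

*Step 1: Posterior means are close to prior means.* Fix an outcome $y$ and a law $p$ with $\min_jp_j\ge\alpha$. The likelihoods $r_j=\mathbb P_p(Y=y\mid D_1=j)$ do not depend on the marginal of $D_1$. Change that marginal so that it has mass $\alpha$ on every bin and additional mass $1-k\alpha$ on a bin minimizing $r_j$. The resulting prior is in $\mathcal Q_\alpha$, so

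$$
r_{\max}\le e^\varepsilon\big(k\alpha\,r_{\max}+(1-k\alpha)\,r_{\min}\big).
$$

Since $k\alpha\le1/(1+e^\varepsilon)$, this gives

$$
\frac{r_{\min}}{r_{\max}}\ge\frac{e^{-\varepsilon}-k\alpha}{1-k\alpha}\ge e^{-2\varepsilon}.\tag{15}
$$

By symmetry, $\mathbb E_p[H_j\mid Y=y]=np_jr_j/\sum_lp_lr_l$. Using (15) for the lower bound and privacy for the upper bound,

$$
e^{-2\varepsilon}np_j\le\mathbb E_p[H_j\mid Y=y]\le e^\varepsilon np_j.\tag{16}
$$

*Step 2: Every preimage meets one fixed box.* Let

$$
\mathcal B=\{h\in\mathcal H:\ e^\varepsilon\mu\le h_j\le e^{8\varepsilon}\mu\ \text{ for all }j\le d\}.
$$

Take $p_j=e^{5\varepsilon}\alpha$ for all $j\le d$, so that $p_k\ge1/2$. Fix $j\le d$. For $|\theta|\le\varepsilon$, obtain $p^\theta$ by multiplying $p_j$ by $e^\theta$ and normalizing. Each coordinate changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$, and so remains at least $\alpha$.

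Let $\psi(\theta)=\log\mathbb E_p[e^{\theta H_j}\mid Y=y]$. Since $\mathbb P_{p^\theta}(H=h)$ is proportional to $e^{\theta h_j}\mathbb P_p(H=h)$, inequality (16) gives

$$
\psi'(\theta)=\mathbb E_{p^\theta}[H_j\mid Y=y]\in[e^{2\varepsilon}\mu,\ e^{7\varepsilon}\mu].
$$

Hence $\psi(\varepsilon)\le\varepsilon e^{7\varepsilon}\mu$ and $\psi(-\varepsilon)\le-\varepsilon e^{2\varepsilon}\mu$. By Markov's inequality, the events $H_j>e^{8\varepsilon}\mu$ and $H_j<e^\varepsilon\mu$ each have conditional probability at most $e^{-\varepsilon^2\mu}$. As $2de^{-\varepsilon^2\mu}<1$, we conclude that

$$
\mathcal S_y\cap\mathcal B\ne\emptyset\qquad\text{for every outcome }y.\tag{17}
$$

*Step 3: A mixture of priors gives weight to every point of the box.* Let $\Pi_1$ be the mixture of the $\mathbb P_p$ in which $\bar p$ is uniform on the cube $J=[\alpha,e^{9\varepsilon}\alpha]^d$. All of its components belong to $\mathcal Q_\alpha$. The Dirichlet integral over the probability simplex is

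$$
\int\mathbb P_p(H=h)\,\mathrm d\bar p=\frac{n!}{(n+d)!}.\tag{18}
$$

Consequently, with $Z\sim\mathrm{Dirichlet}(h_1+1,\dots,h_k+1)$,

$$
\Pi_1(H=h)=\frac{n!}{(n+d)!}\cdot\frac{\mathbb P(\bar Z\in J)}{\big(\alpha(e^{9\varepsilon}-1)\big)^d}.
$$

The variable $Z_j$ is distributed as the $(h_j+1)$-th smallest of $n+d$ independent uniform variables on $[0,1]$. For $h\in\mathcal B$ and $j\le d$, we have $h_j+1\ge(1+\varepsilon)(n+d)\alpha$ and $h_j\le e^{-\varepsilon}(n+d)e^{9\varepsilon}\alpha$. The Chernoff bounds give

$$
\begin{aligned}
\mathbb P(Z_j<\alpha)&=\mathbb P\big(\mathrm{Bin}(n+d,\alpha)\ge h_j+1\big)\le e^{-\varepsilon^2\mu/3},\\
\mathbb P(Z_j>e^{9\varepsilon}\alpha)&=\mathbb P\big(\mathrm{Bin}(n+d,e^{9\varepsilon}\alpha)\le h_j\big)\le e^{-\varepsilon^2\mu/2}.
\end{aligned}
$$

Thus $\mathbb P(\bar Z\in J)\ge1/2$. Using $d\le n$ and $e^{9\varepsilon}-1\le e^9\varepsilon$, we obtain

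$$
\Pi_1(H=h)\ge\tfrac12\,(2e^9\lambda)^{-d},\qquad h\in\mathcal B.\tag{19}
$$

*Step 4: Many outcomes are far from the box.* Every $h\in\mathcal B$ has $h_k/n\ge\frac12+\frac1{2k}$. Call a histogram *remote* if $h_k/n\le\frac38+\frac1{2k}$. Let $\mathcal Y_0$ be the set of outcomes within error $\tau$ of some remote histogram. By the triangle inequality,

$$
\mathrm{TV}(y,h)\ge\tfrac18-\tau>\tfrac1{20},\qquad y\in\mathcal Y_0,\ h\in\mathcal B.\tag{20}
$$

Let $\Pi_2$ be the mixture with $p=\frac1{2k}(1,\dots,1)+\frac14\mathbf e_1+\frac14\xi$, where $\xi$ is uniform on the simplex. Its components belong to $\mathcal Q_\alpha$ and have $p_k\le\frac14+\frac1{2k}$. By Hoeffding's inequality, $H$ is remote except with probability $e^{-n/32}\le1/4$. So, with $\Pi_2$-probability at least $1/4$, the histogram $H$ is within error $\tau$ of an element of $\mathcal Y_0$.

Under $\Pi_2$, the density of $\bar p$ is at most $4^dd!$. By (18), $\Pi_2(H=h)\le4^dd!/n^d$ for every $h$.

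Each outcome $y$ is within error $\tau$ of at most $(4n\tau+d)^d/d!$ histograms. Indeed, the unit cubes centered at the corresponding points $\bar h$ have disjoint interiors, and they lie in the $\ell_1$-ball of radius $2n\tau+d/2$ around $\bar y$. Therefore

$$
|\mathcal Y_0|\ge\tfrac14\big(16(\tau+k/n)\big)^{-d}.\tag{21}
$$

*Step 5: Counting.* By (17), each $y\in\mathcal Y_0$ equals $\phi(h,u)$ for some $(h,u)\in\mathcal B\times[R]$. Different outcomes require different pairs. By (20), each of these pairs causes an error larger than $1/20$. Combining (19) and (21),

$$
\Pi_1\Big(\mathrm{TV}(Y,H)>\frac1{20}\Big)\ge\frac1{8R}\big(32e^9\lambda(\tau+k/n)\big)^{-d}.
$$

Hence some component of $\Pi_1$ satisfies (14). ∎

### C. The Optimal Error

**Theorem 7.** There are universal constants $c,C>0$ with the following property. Let $n,k\ge2$, $0<\varepsilon\le1$, $k\alpha e^{9\varepsilon}\le1/2$, and $1\le R\le n^k$. Put

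$$
\rho=R^{-1/k}(n\alpha\varepsilon)^{-(1-1/k)}.
$$

(a) If $n\ge C(\alpha\varepsilon)^{-3}$, then $\ c\rho-k/n\le\mathcal E_R\le C\rho$.

(b) If $n\alpha\varepsilon^2\ge Ck\log n$, then $\ c\rho-k/n\le\mathcal E_R\le Ck\rho$.

If moreover $\varepsilon\le c$ and $R\le n\alpha\varepsilon$, both lower bounds are at least $c\rho/2$.

*Proof:* In case (a), $n\alpha\varepsilon^2/k\ge n(\alpha\varepsilon)^2\ge C^{2/3}n^{1/3}$. So, for large $C$, both cases imply (2) and the condition on $n$ in Theorem 6.

For the upper bounds, apply Theorem 5 with $\tau=2A\rho$. In case (a) we may take $A=2000$, because $\rho\le\lambda^{-1/2}\le\alpha\varepsilon/\sqrt C$. In case (b) we take $A=25000k$; if then $\tau>1$, a constant mechanism suffices. Since $R^{-1}(\lambda\rho)^{-d}=\rho$, $\lambda\rho\le\lambda^{1/k}$, and $\mu\ge\lambda$, the right side of (12) is at most

$$
\rho\,\big(\tfrac12+3\lambda^{1/k-1/2}\big)^{k-1}\le4\rho .
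$$

The last inequality is immediate for $k=2$, and follows from $\lambda\ge6^6$ for $k\ge3$. The error never exceeds one, so $\mathcal E_R\le(2A+4)\rho$.

For the lower bounds, let $c=c_0/2$, and let $E$ be the worst-prior expected error of an $\varepsilon$-private $R$-seed mechanism. If $E>1/40$, then $E\ge c\rho$ because $\rho\le1$. Otherwise, Markov's inequality allows us to apply Theorem 6 with $\tau=2E$, which gives

$$
20E\ge\frac1R\Big(\frac c{\lambda(E+k/n)}\Big)^{k-1}.
$$

As $c\le1/20$, it follows that $(E+k/n)^k\ge(c\rho)^k$.

Finally, if $\varepsilon\le c$ and $R\le\lambda$, then $\rho\ge1/\lambda$ and $k/n=k\alpha\varepsilon/\lambda\le c\rho/2$. ∎

The condition $k\alpha e^{9\varepsilon}\le1/2$ holds whenever $k\alpha\le1/4$ and $\varepsilon\le(\log 2)/9$. This yields the rate stated in the introduction.

### D. Comparison with the Laplace Mechanism

Assume the hypotheses of Theorem 7(a) and $\varepsilon\le c$. Solving (1) gives $e^{-2/b}=(e^{-\varepsilon}-\alpha)/(1-\alpha)$, so $1/\varepsilon\le b\le2/\varepsilon$ as in (15). Before any clipping, the Laplace mechanism therefore has expected error $kb/(2n)=\Theta\big(k/(n\varepsilon)\big)$. When $\alpha$ is of order $1/k$, this is $\Theta(1/\lambda)$, and we obtain the following comparison.

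| Mechanism | Seed length $\log_2R$ | Expected error |
|---|---|---|
| Laplace [5] | continuous noise | $\Theta(1/\lambda)$ |
| Optimal deterministic | $0$ | $\Theta(\lambda^{1/k}/\lambda)$ |
| Optimal with a short seed | $r\le\log_2\lambda$ | $\Theta(2^{-r/k}\lambda^{1/k}/\lambda)$ |
| Theorem 5 with a longer seed | $\log_2\lceil\lambda\varepsilon^{-k}\rceil$ | $O(\varepsilon/\lambda)$ |

Replacing Laplace noise by the best deterministic rule thus costs a factor of order $\lambda^{1/k}$. This is $\sqrt\lambda$ for a single count, and it is bounded once $k\ge\log\lambda$. The last row improves on the Laplace mechanism by a factor of order $1/\varepsilon$.

For small $k$, the cost of determinism comes from the rare gross errors. Taking $\tau$ to be a large multiple of $1/\lambda$ in Theorem 5 gives, for every $k$, a deterministic mechanism whose error is $O(1/\lambda)$ with probability at least $0.99$.

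## IV. Discussion and Conclusions

The assumption $P_X\in\mathcal Q_\alpha$ has a much larger effect than the factor $1-\alpha$ of [5] suggests. It allows accurate publication with no random bits, which DP rules out. In the range of Theorem 7, the optimal deterministic rate depends on $n$, $\alpha$, and $\varepsilon$ only through their product. The role of $k$ also changes. The gain in [5] fades as bins are added, whereas for $\alpha$ of order $1/k$ it is the cost of removing the noise that fades.

These results have limits. The Laplace mechanism remains differentially private if the prior is misspecified. We claim no protection outside $\mathcal Q_\alpha$, for instance against an adversary who knows all other records. Repeating the same deterministic release discloses nothing new, but prior-dependent guarantees need not compose across different releases [16]. Our constants are large, so we claim no numerical advantage at the database size used in the experiments of [5].

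Finally, the converse concerns fixed-length seeds and mechanisms that see only the histogram. It does not cover mechanisms that extract randomness from the order of the records or from their values within a bin. We also leave open the optimal error when $k\alpha$ is close to one or when $n\alpha\varepsilon^2$ is smaller than a multiple of $k\log n$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] S. L. Garfinkel and P. Leclerc, "Randomness concerns when deploying differential privacy," arXiv:2009.03777, 2020.

[3] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, pp. 8054–8080, 2023.

[4] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Rethinking disclosure prevention with pointwise maximal leakage," *J. Privacy and Confidentiality*, vol. 15, no. 1, 2025.

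[5] S. Saeidian, A. Yavuzyılmaz, L. Grosse, G. Schuppe, and T. J. Oechtering, "A tight context-aware privacy bound for histogram publication," *IEEE Signal Process. Lett.*, vol. 32, pp. 4169–4173, 2025, arXiv:2508.18832.

[6] H. Zhao, S. Saeidian, and T. J. Oechtering, "Context-aware privacy bounds for linear queries," arXiv:2601.02855, 2026.

[7] C. Song and T. J. Oechtering, "Worst-case utility privacy mechanism via pointwise maximal leakage," arXiv:2605.19474, 2026.

[8] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," in *Proc. ASIACRYPT*, 2011.

[9] R. Bassily, A. Groce, J. Katz, and A. Smith, "Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy," in *Proc. FOCS*, 2013.

[10] C. L. Canonne, F. E. Su, and S. P. Vadhan, "The randomness complexity of differential privacy," in *Proc. ITCS*, 2025.

[11] S. Ghentiyala, "Efficient derandomization of differentially private counting queries," arXiv:2510.16959, 2025.

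[12] S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi, "Overcoming the randomness-utility trade-off in answering differentially private linear queries," arXiv:2609.02880, 2026.

[13] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[14] Y. Huang and C. L. Canonne, "Lemmas of differential privacy," arXiv:2211.11189, 2022.

[15] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[16] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.
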